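# Shuffling in Variational Inequalities: One Permutation for Monotone Problems, One per Digit for Linear Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for finite-sum variational inequalities usually read the data in a shuffled order, whereas the best guarantees assume independent sampling. We determine how much shuffling these guarantees need. For $n$ monotone Lipschitz components, one random permutation, reused in every epoch, gives oracle complexity $\widetilde O(n+\sqrt n\,\bar L/\varepsilon)$ in every dimension. This is the rate of variance reduction with independent sampling, and it improves the best previous single-shuffle bound by a factor $\sqrt n$. For strongly monotone components, $O(\log(1/\varepsilon))$ permutations give the linear rate of independent sampling up to a factor $\log n$. A lower bound for all shuffling methods shows that this many permutations are necessary, up to a factor $\log^2 n$. In particular, no single-shuffle method has a better dimension-free linear rate than deterministic Extragradient.

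## 1 Introduction

Variational inequalities (VIs) are a common language for equilibrium problems. We consider the composite form

$$\text{find } z^*\in\mathbb R^d\ \text{ such that }\ \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge 0\quad\text{for all } z,\tag{1}$$

with $F$ monotone and $g$ proper, closed and convex. Equivalently, $0\in F(z^*)+\partial g(z^*)$.

**Example 1 (Minimization).** For convex $f$ and $F=\nabla f$, the solutions of (1) are the minimizers of $f+g$.

**Example 2 (Saddle points).** For convex-concave $f$, take $F=(\nabla_xf,-\nabla_yf)$ and $g=g_1(x)+g_2(y)$. The solutions are the saddle points of $f+g_1-g_2$.

In learning problems the operator is an average over data:

$$F=\frac1n\sum_{i=1}^nF_i .$$

Deterministic Extragradient [15] needs $O(nL/\varepsilon)$ evaluations of components. Variance reduction with independent indices replaces the factor $n$ by $\sqrt n$ [1]. Implementations, however, normally sweep through a permutation of the data. The permutation is either redrawn in each epoch (Random Reshuffling, RR) or drawn at the start and kept (Shuffle Once, SO).

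Medyakov et al. [17] analyzed both rules for (1) and left open whether shuffling can match independent sampling. They also noted that their theory does not distinguish SO from RR. We ask the quantitative version of these questions: *how many permutations does a method need in order to match independent sampling?*

**Related Works.** For independent sampling, the benchmark rates are due to Alacaoglu and Malitsky [1] and, for the operator residual, to Cai et al. [6]. See [14, 22] on their optimality.

For shuffling, Das et al. [9] obtain squared error $\widetilde O(\kappa^2\sigma_*^2/(\mu^2nK^2))$ after $K\gtrsim\kappa^2$ epochs, where $\kappa=L/\mu$. Extragradient variants are studied in [7, 11]. The bounds of [17] are listed in Table 1. For general monotone problems, the recent survey [10] records no gain in $n$ from shuffling. To our knowledge, the best single-shuffle bound there was that of deterministic Extragradient. Several of these works assume monotonicity only of $F$. Like [17], we assume it of each component.

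Our method belongs to the family of splitting schemes on graphs [5, 16]. Its graph comes from Fenwick's binary indexed tree [13], and its local step is Tseng's [20]. For monotone problems we use increasing regularization, as in [2, 8]. We also adapt the second-moment argument of algorithmic stability [4, 12] to permutations. Swapping two indices is a known device for sampling without replacement [19]. The lower bound builds on alternating chains and hidden directions [3, 21].

**Table 1.** Oracle complexity, without constants. Here $\ell=\log(1/\varepsilon)$, $\bar\kappa=\bar L/\mu$, and the other symbols are defined in Section 2. Logarithms and initial distances are omitted in the last column.

| Method | Sampling | Strongly monotone | Monotone |
|---|---|---|---|
| Extragradient [15] | any order | $n\bar\kappa\ell$ | $n\bar L/\varepsilon$ |
| Variance reduction [1, 6] | independent | $(n+\sqrt n\bar\kappa)\ell$ | $n+\sqrt n\bar L/\varepsilon$ |
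| Extragradient [17] | RR / SO | $\widetilde O\big(n+\kappa+\frac{n^2\sigma_*^2}{\mu^2\varepsilon}\big)$ | $n+L/\varepsilon+n^2/\varepsilon^3$ |
| Variance reduction [17] | RR / SO | $n\kappa^2\ell$ | $nL^2/\varepsilon^2$ |
| **Corollary 1** | SO | $\widetilde O\big(n+\kappa+\frac{\sqrt n\sigma_*}{\mu\sqrt\varepsilon}\big)$ | |
| **Theorem 2** | SO | | $n+\sqrt n\bar L/\varepsilon$ |
| **Corollary 2** | $O(\ell)$ permutations | $(n+\sqrt n\bar\kappa\log n)\ell$ | |
| **Lower bounds** (Section 3.3) | $R$ permutations | $\sqrt{n\min\{n,\ell/R\}}\,\bar\kappa\ell$ | $\sqrt n\bar L/\varepsilon$ for $R=1$ |

**Contributions.**

- *One shuffle suffices for monotone problems.* We match independent sampling up to logarithms, with no dependence on the dimension (Theorem 2).
- *Linear rates need fresh permutations.* About $\log(1/\varepsilon)$ permutations are sufficient and necessary, however large the condition number is (Corollaries 2 and 3).
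- *A method for any fixed order.* Its error depends on the order only through dyadic block sums of the components at the solution (Theorem 1).

## 2 Setup

**Assumptions.** We take $n\ge2$ and assume that (1) has a solution $z^*$ with $\|z^0-z^*\|\le D$.

**Assumption 1.** Each $F_i:\mathbb R^d\to\mathbb R^d$ is $L_i$-Lipschitz. We write $L=\max_iL_i$, and $\bar L$ is a number with $\frac1n\sum_iL_i^2\le\bar L^2$. Thus $L\le\sqrt n\bar L$.

**Assumption 2.** Each $F_i$ satisfies $\langle F_i(z)-F_i(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$. The case $\mu=0$ is the monotone case.

**Assumption 3.** $\frac1n\sum_i\|F_i(z^*)-F(z^*)\|^2\le\sigma_*^2$.

The assumptions of [17] imply these with $\bar L=L$.

**Proximal operator and accuracy.** We can evaluate $\operatorname{prox}_{\gamma g}(z)=\arg\min_x\{\gamma g(x)+\frac12\|x-z\|^2\}$. For $\mu>0$, accuracy means $\|z-z^*\|^2$. For $\mu=0$, it means the residual

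$$\operatorname{res}(z)=\operatorname{dist}\big(0,F(z)+\partial g(z)\big).$$

**Shuffling methods.** A shuffling method runs in complete epochs. In each epoch it visits the components in the order of a permutation. During the visit to component $i$ it evaluates $F_i$, at least once, at points of its choice. Each evaluation is one oracle call. The method *uses $R$ permutations* if the order changes between epochs at most $R-1$ times.

## 3 Algorithms and Convergence Analysis

### 3.1 Dyadic Extragradient

Number the positions in an epoch $t=0,\dots,n-1$, and put $h=\lceil\log_2n\rceil$. Let $\nu_t$ be the number of $j\in\{0,\dots,h-1\}$ such that $2^j$ divides $t$. In particular $\nu_0=h$. For $t\ge1$ define

$$p(t)=t-2^{\nu_t-1},\qquad S_t=\{t,\dots,t+2^{\nu_t-1}-1\}\cap\{0,\dots,n-1\}.$$

The map $p$ erases the lowest binary one. It defines a tree with root $0$ and depth at most $h$. The subtree of $t$ is $S_t$, and $t$ has at most $\nu_t$ children. Each position lies in at most $h$ of the sets $S_t$.

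For $X=(x_0,\dots,x_{n-1})$, put $(BX)_t=x_t-x_{p(t)}$ for $t\ge1$. The method keeps a point $z$ and one dual vector $\lambda_t$ for each tree edge.

> **Algorithm 1.** $\mathrm{Epoch}(z,\lambda)$
>
> **Parameters:** permutation $\pi$, stepsize $\gamma$, integer $m\ge1$.
>
> 1. Set the registers $r_0=\dots=r_{h-1}=z$, and set $y=B^\top\lambda/\gamma$.
> 2. For $t=0,\dots,n-1$, with $\gamma_t=\gamma/\nu_t$:
>    - $q_0=\frac1{\nu_t}\sum_{j<\nu_t}r_j$
>    - $q_{l+1}=\operatorname{prox}_{\gamma_tg}\big(q_0-\gamma_t(F_{\pi_t}(q_l)-y_t)\big)$ for $l=0,\dots,m-1$
>    - $x_t=q_m$ and $z_t=q_m-\gamma_t\big(F_{\pi_t}(q_m)-F_{\pi_t}(q_{m-1})\big)$
>    - $r_j\leftarrow z_t$ for all $j<\nu_t$
> 3. **Output:** $z^+=\frac1h\sum_jr_j$ and $\lambda^+=\lambda-\frac12BX$.

With $m=1$, an epoch takes $2n$ oracle calls and $O(n)$ vector operations. The memory is $O(n)$ vectors. The order enters the analysis through the block sums

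$$\Lambda_\pi(u)=\Big(\sum_{s\in S_t}\big(F_{\pi_s}(u)-F(u)\big)\Big)_{t=1}^{n-1}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\mu>0$, and let $\gamma\le1/(4L)$. Fix any permutation $\pi$ and run $K$ epochs from $(z^0,0)$. The average $\bar x$ of all $nK$ points $x_t$ satisfies*

$$\|\bar x-z^*\|^2\le\frac{h\|z^0-z^*\|^2}{2\gamma\mu nK}+\frac{\gamma\|\Lambda_\pi(z^*)\|^2}{\mu nK}.$$

*If Assumption 3 holds and $\pi$ is uniformly random, then $\mathbb E\|\Lambda_\pi(z^*)\|^2\le hn\sigma_*^2$.*

**Corollary 1.** *Let Assumptions 1–3 hold with $\mu>0$. With one random permutation and restarts, Algorithm 1 reaches $\mathbb E\|z-z^*\|^2\le\varepsilon\le D^2/2$ in*

$$O\Big(\Big(n+\frac{L\log n}\mu\Big)\log\frac{D^2}\varepsilon+\frac{\sqrt n\,\sigma_*\log n}{\mu\sqrt\varepsilon}\Big)\quad\text{oracle calls.}$$

The dual vectors learn to cancel the components' disagreement at the solution. If they were placed along a path, their targets would be prefix sums, of total squared size about $n^2\sigma_*^2$. On the tree the total is at most $hn\sigma_*^2$, and the price is that $h$ registers must be moved instead of one.

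In terms of epochs, the noise term is $O(\sigma_*^2\log^2n/(\mu^2nK^2))$. It contains no condition number, whereas the corresponding bound for shuffled SGD has a factor $\kappa$ even for minimization [18].

### 3.2 Dyadic Extragradient with Variance Reduction

*Shifting at $c$* means replacing each $F_i$ by $F_i-F_i(c)+F(c)$, the usual control variate. It costs one epoch and preserves $F$ and Assumptions 1 and 2. Afterwards, Assumption 3 holds with $\sigma_*=\bar L\|c-z^*\|$.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\mu>0$. Restart Algorithm 1 every $\lceil16h\bar L/(\mu\sqrt n)\rceil$ epochs, each time with a shift and a fresh random permutation. This reaches $\mathbb E\|z-z^*\|^2\le\varepsilon\le D^2/2$ with $\lceil\log_4(D^2/\varepsilon)\rceil$ permutations and*

$$O\Big(\Big(n+\frac{\sqrt n\bar L\log n}{\mu}\Big)\log\frac{D^2}{\varepsilon}\Big)\quad\text{oracle calls.}$$

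With one permutation this argument fails after the first restart, because $c$ then depends on $\pi$. The usual reduction from monotone to strongly monotone problems needs an accurate solution of the regularized problem, so it fails too.

We therefore shift only once and take rough proximal steps with doubling regularization. The targets of these steps depend on $\pi$. We damp the dual vectors, which makes each target insensitive to a transposition of $\pi$. This is enough to keep its block sums small.

> **Algorithm 2.** SO Dyadic Extragradient with variance reduction
>
> **Parameters:** $N,\alpha,K,m$.
>
> 1. Draw one uniformly random permutation $\pi$. Shift at $z^0$, and set $c_0=z^0$.
> 2. For $k=1,\dots,N$:
>    - Set $\theta_k=2^{-k-5}$, $\ \gamma^{(k)}=\theta_k/(\sqrt n\bar L)$ and $\mu_k=\alpha h/(\gamma^{(k)}n)$.
>    - Starting from $(z^0,0)$, repeat $(z,\lambda)\leftarrow\mathrm{Epoch}(z,(1-\alpha)\lambda)$ a total of $K$ times, with stepsize $\gamma^{(k)}$ and regularizer $g+\frac{\mu_k}2\|\cdot-c_{k-1}\|^2$.
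>    - Let $c_k$ be the average of $x_0,\dots,x_{n-1}$ in the last epoch.
> 3. **Output:** $\hat z=\operatorname{prox}_{g/\bar L}\big(c_N-F(c_N)/\bar L\big)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mu=0$. Let $0<\varepsilon\le\bar LD$ and $\mathcal L=\log(2n\bar LD/\varepsilon)$. Take*

$$N=\Big\lceil\log_2\frac{8\bar LD}\varepsilon\Big\rceil,\qquad\alpha=\min\Big\{\frac1{8h^2},\frac{\sqrt n\,\varepsilon}{256\,hN\bar LD}\Big\},$$

*and suitable $K=O(\mathcal L/\alpha)$ and $m=O(\mathcal L)$. Then Algorithm 2 gives $\mathbb E\operatorname{res}(\hat z)^2\le\varepsilon^2$ in*

$$O\Big(\Big(n+\frac{\sqrt n\,\bar LD}{\varepsilon}\Big)\mathcal L^5\Big)\quad\text{oracle calls.}$$

**Remark 1.** Suppose $\operatorname{dom}g$ contains $z^0$ and has diameter $D$. By monotonicity and convexity,

$$\sup_u\{\langle F(u),\hat z-u\rangle+g(\hat z)-g(u)\}\le D\operatorname{res}(\hat z).$$

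So one shuffle also gives expected gap $\varepsilon$ in $\widetilde O(n+\sqrt n\bar LD^2/\varepsilon)$ calls, which is the rate of [1].

### 3.3 Lower Bounds

The next result covers all randomized shuffling methods. Memory is unlimited, and the permutations may be chosen adaptively.

**Theorem 3.** *Let $\mu>0$, $\bar L\ge20\sqrt n\,\mu$ and $\ell=\ln(D^2/\varepsilon)\ge20R$. Put*

$$s=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac{\ell}{20R}\Big\rfloor\Big\},\qquad T=\frac1{192}\sqrt{ns}\;\frac{\bar L}{\mu}\,\ell .$$

*There is a dimension $d$ with the following property. For every shuffling method that uses $R$ permutations and at most $T$ oracle calls, some problem satisfying Assumptions 1 and 2, with $g=0$ and $\|z^0-z^*\|=D$, makes its output satisfy $\|\hat z-z^*\|^2>\varepsilon$ with probability at least $3/4$. If $s=\lfloor n/2\rfloor$, this problem has $L_i\le\bar L$ for all $i$.*

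**Corollary 3.** *Consider guarantees that hold in every dimension with probability at least $1/2$. In parts 1 and 2, let $\bar L\ge20\sqrt n\mu$.*

1. *Complexity $C\sqrt n(\bar L/\mu)\ell$, where $1\le C\le\sqrt n/400$, requires $\Omega(\ell/C^2)$ permutations.*
2. *For $\ell\ge10n$, a single-shuffle method needs $\Omega(n(\bar L/\mu)\ell)$ calls, even if all $L_i\le\bar L$.*
3. *If $\bar LD/(\varepsilon\sqrt n)$ exceeds an absolute constant, a single-shuffle method needs $\Omega(\sqrt n\bar LD/\varepsilon)$ calls to reach residual $\varepsilon$ on monotone problems.*

By part 1, for large $n$ the number of permutations in Corollary 2 is optimal up to a factor $O(\log^2n)$. Part 2 and Corollary 2 separate SO from methods that may reshuffle by a factor of order $\sqrt n/\log n$, under the assumptions of [17]. By part 3, Theorem 2 is optimal up to logarithms.

## 4 Conclusion

Shuffling can match independent sampling for sums of monotone operators, up to logarithms. One permutation is enough in the monotone case. The linear rate in the strongly monotone case requires about one fresh permutation per digit of accuracy.

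Two questions remain. For $R=1$ and $\ell\le n$, Theorem 3 gives $\Omega(\sqrt n\bar\kappa\,\ell^{3/2})$. It does not exclude a single-shuffle bound with a higher power of $\ell$, and we do not know whether one exists. We also do not know whether the memory of $O(n)$ vectors is needed.

## Appendix A. Basic Inequalities

Norms of tuples are Euclidean. For a random variable, $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$. We use

$$2\langle r-z,x\rangle=\|r\|^2-\|z\|^2-\|x-r\|^2+\|x-z\|^2.\tag{Norm}$$

Summing along tree paths and applying Cauchy–Schwarz gives

$$\|x_s-x_t\|^2\le2h\|BX\|^2,\qquad\|x_t-z\|^2\le2h\big(\|x_0-z\|^2+\|BX\|^2\big).\tag{Tree}$$

By convexity, both bounds also hold with the average $\bar x$ in place of $x_t$.

We have $(B^\top\lambda)_t=\lambda_t-\sum_{p(s)=t}\lambda_s$, where $\lambda_0=0$. Hence

$$(B^\top\Lambda_\pi(u))_t=F_{\pi_t}(u)-F(u).\tag{Flow}$$

Finally, if $J$ is a resolvent of a maximal monotone operator, then $J$ and $I-J$ are nonexpansive.

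## Appendix B. Dyadic Extragradient

For $w=(z,\lambda)$ put $\|w\|^2=h\|z\|^2+2\|\lambda\|^2$. Let $r_j^t$ be the content of register $j$ just before position $t$, and let $r_j^n$ be its final content.

Define $v_t$ by $z_t=q_0-\gamma_t(v_t-y_t)$. The optimality condition of the last proximal step gives $v_t\in F_{\pi_t}(x_t)+\partial g(x_t)$. Moreover,

$$\gamma v_t=(B^\top\lambda)_t+\sum_{j<\nu_t}(r_j^t-z_t),\qquad\lambda^+=\lambda-\tfrac12BX,\qquad z^+=\frac1h\sum_jr_j^n.\tag{2}$$

Call any collection $(w,w^+,(x_t,z_t,v_t)_t)$ satisfying (2) a *run*. These relations are linear, so the difference of two runs is a run. For a run define

$$\mathcal D=\sum_t\sum_{j<\nu_t}\|x_t-r_j^t\|^2,\qquad\mathcal R=\sum_t\nu_t\|x_t-z_t\|^2.$$

**Lemma 1.** *Every run satisfies*

$$\|x_0-z\|^2+\|BX\|^2\le\tfrac54\mathcal D+5\mathcal R,\tag{3}$$

$$\|w^+\|^2\le\|w\|^2-2\gamma\sum_t\langle v_t,x_t\rangle-\tfrac38\mathcal D+\tfrac72\mathcal R.\tag{4}$$

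*Proof.* For $t\ge1$ we have $r^t_{\nu_t-1}=z_{p(t)}$. Therefore

$$\|x_t-x_{p(t)}\|^2\le\tfrac54\|x_t-r^t_{\nu_t-1}\|^2+5\|z_{p(t)}-x_{p(t)}\|^2.$$

Sum over $t$, using that $s$ has at most $\nu_s$ children and that $r_j^0=z$. This gives (3).

Next, multiply the first relation in (2) by $2x_t$ and sum over $t$. The dual part is

$$2\langle\lambda,BX\rangle=2\|\lambda\|^2-2\|\lambda^+\|^2+\tfrac12\|BX\|^2.$$

Apply (Norm) to the register part. For each $j$, the terms $\|r_j^t\|^2-\|z_t\|^2$ telescope over the multiples of $2^j$. So this part equals

$$h\|z\|^2-\sum_j\|r_j^n\|^2-\mathcal D+\mathcal R\ \le\ h\|z\|^2-h\|z^+\|^2-\mathcal D+\mathcal R.$$

Adding the two parts and using (3) gives (4). ∎

For $\gamma L\le1/4$, the map $q_l\mapsto q_{l+1}$ is a $\frac14$-contraction. We may therefore also allow $m=\infty$, in which case $x_t=z_t$ and $\mathcal R=0$. We call such an epoch *exact*.

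**Lemma 2.** *Let each $F_i+\partial g$ be $\mu$-strongly monotone, let $\gamma L\le1/4$, and let $1\le m\le\infty$. With $w^*=(z^*,\gamma\Lambda_\pi(z^*))$, an epoch satisfies*

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-2\gamma\mu\sum_t\|x_t-z^*\|^2,\qquad\mathcal R\le2\cdot4^{-m}\|w-w^*\|^2.$$

*Proof.* Contraction gives $\|x_t-z_t\|\le4^{-m}\|q_1-q_0\|$ and $\|q_m-q_0\|\ge\frac23\|q_1-q_0\|$. Treating $m=1$ directly, we get $\|x_t-z_t\|\le2^{-m-1}\|x_t-q_0\|$ for all $m$. Since $q_0$ is an average of registers, $\mathcal R\le4^{-m-1}\mathcal D$.

By (Flow), there is a run from $w^*$ to $w^*$ in which all points equal $z^*$ and

$$v_t=F_{\pi_t}(z^*)-F(z^*)\in F_{\pi_t}(z^*)+\partial g(z^*).$$

Subtracting it changes neither $\mathcal D$ nor $\mathcal R$. By (4), strong monotonicity and $\mathcal R\le\mathcal D/16$,

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-2\gamma\mu\sum_t\|x_t-z^*\|^2-\tfrac18\mathcal D.$$

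This gives the first claim. It also gives $\mathcal D\le8\|w-w^*\|^2$, and hence the second. ∎

**Proof of Theorem 1.** Sum Lemma 2 over the epochs and apply Jensen's inequality. The initial squared distance is $h\|z^0-z^*\|^2+2\gamma^2\|\Lambda_\pi(z^*)\|^2$.

For random $\pi$, the sum over $S_t$ is a centered sample without replacement. Its second moment is at most $|S_t|\sigma_*^2$, and $\sum_t|S_t|\le hn$. ∎

**Proof of Corollaries 1 and 2.** Take $m=1$. For $K\ge K_0=\lceil16hL/(\mu n)\rceil$, the stepsize $\gamma=4h/(\mu nK)$ is admissible. A stage of $K$ epochs started at $(c,0)$ then gives, for every $\pi$,

$$\|\bar x-z^*\|^2\le\tfrac18\|c-z^*\|^2+\frac{4h\|\Lambda_\pi(z^*)\|^2}{\mu^2n^2K^2}.\tag{5}$$

For Corollary 1, run $\lceil\log_8(2D^2/\varepsilon)\rceil$ stages of length $K_0$. Then double the length from stage to stage until it is at least $4h\sigma_*/(\mu\sqrt{n\varepsilon})$. Let $K$ be the last length. Unroll (5), use $\sum_{j\ge0}(4/8)^j=2$, and take expectations. The error is at most $\varepsilon/2+8h^2\sigma_*^2/(\mu^2nK^2)\le\varepsilon$.

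For Corollary 2, the stated length is at least $K_0$ because $L\le\sqrt n\bar L$. Condition on $c$. After the shift and a fresh shuffle, the last term of (5) has expectation at most $\|c-z^*\|^2/64$. Each stage thus divides the mean squared error by at least $4$. ∎

## Appendix C. Dyadic Extragradient with Variance Reduction

Here the $F_i$ are the shifted operators, so all of them take the same value at $z^0$.

We first study one stage. Its center is $c$ and its parameters $\gamma,\mu$ satisfy

$$\gamma\mu n=\alpha h,\qquad\gamma\sqrt n\bar L\le\tfrac14,\qquad\alpha\le\tfrac1{8h^2}.$$

The operators $A_i=F_i+\partial g+\mu(\cdot-c)$ are $\mu$-strongly monotone. Define

$$u=\big(I+\mu^{-1}(F+\partial g)\big)^{-1}(c),\qquad b=\|u-z^0\|,\qquad\mathcal E=\frac{\gamma\|\Lambda_\pi(u)\|}{\sqrt h}.$$

A *damped epoch* is the map $(z,\lambda)\mapsto\mathrm{Epoch}(z,(1-\alpha)\lambda)$.

**Lemma 3 (Convergence for every order).** *The exact damped epoch has a unique fixed point. Let $\Psi(c,\pi)$ be the average of its points $x_t$. For $\delta\in(0,1)$, there are $K=O(\alpha^{-1}\log\frac n{\alpha\delta})$ and $m=O(\log\frac n{\alpha\delta})$ such that the stage output is within $\delta b$ of $\Psi(c,\pi)$.*

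*Proof.* Compare a damped epoch with an exact one, and write $\Delta$ for differences. The quantity $\mathcal R$ of the difference equals that of the first epoch. Strong monotonicity gives

$$2\gamma\sum_t\langle\Delta v_t,\Delta x_t\rangle\ge2\alpha h\|\Delta\bar x\|^2.$$

By (Tree) and (3) for the difference, and since $2\alpha h^2\le1/4$,

$$\alpha h\|\Delta\bar x\|^2\ge\tfrac{\alpha h}2\|\Delta z\|^2-\alpha h\|\Delta\bar x-\Delta z\|^2\ge\tfrac{\alpha h}2\|\Delta z\|^2-\tfrac5{16}\mathcal D-\tfrac54\mathcal R.$$

Insert both bounds into (4). With $\Delta w$ taken before damping, we obtain

$$\|\Delta w^+\|^2+\alpha h\|\Delta\bar x\|^2\le(1-\tfrac\alpha2)\|\Delta w\|^2+5\mathcal R.\tag{6}$$

So the exact damped epoch is a $(1-\alpha/4)$-contraction. Call its fixed point $\hat w$.

Let $w^*=(u,\gamma\Lambda_\pi(u))$ and $W=\|(z^0,0)-w^*\|$. Cauchy–Schwarz in each block gives $\|\Lambda_\pi(u)\|^2\le hn^2\bar L^2b^2$. Hence $W^2\le hb^2(1+n/8)\le hnb^2$.

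Damping increases the distance to $w^*$ by at most $\alpha W$. By Lemma 2, an epoch does not increase it. This has two consequences:

- The exact damped epoch moves $w^*$ by at most $\alpha W$. Thus $\|\hat w-w^*\|\le4W$, and the starting point is within $5W$ of $\hat w$.
- Every epoch of the stage starts within $(1+\alpha K)W$ of $w^*$. Thus $\mathcal R\le2\cdot4^{-m}(1+\alpha K)^2W^2$.

Unrolling (6) against the fixed point gives

$$\|\bar x-\Psi(c,\pi)\|^2\le\frac n\alpha\Big(25e^{-\alpha K/2}+\frac{20}\alpha4^{-m}(1+\alpha K)^2\Big)b^2.$$

Choose $K$ and then $m$ so that the right side is at most $\delta^2b^2$. ∎

**Lemma 4 (Accuracy and stability).** *Let $\pi'$ be $\pi$ with positions $s$ and $t$ exchanged. Then, with $u,b,\mathcal E$ computed for $(c,\pi)$:*

1. $\|\Psi(c,\pi)-u\|\le\mathcal E$;
2. $\|\Psi(c,\pi)-\Psi(c',\pi)\|\le\|c-c'\|$;
3. $\|\Psi(c,\pi)-\Psi(c,\pi')\|\le\gamma(L_{\pi_s}+L_{\pi_t})(3b+12\mathcal E)$.

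*Proof.* At the fixed point, $\alpha\lambda=-\frac12BX$. The dual input to the epoch is therefore $-\beta BX$, where $\beta=\frac{1-\alpha}{2\alpha}\ge\frac1{4\alpha}$. Since also $z^+=z$ and $z_t=x_t$, relation (2) becomes

$$\gamma V=-\beta B^\top BX-QX,\qquad V=(v_t)_t,\quad v_t\in A_{\pi_t}(x_t).\tag{7}$$

Here $(QX)_t=\sum_{j<\nu_t}(x_t-x_{t\ominus j})$, and $t\ominus j$ is the cyclic predecessor of $t$ among the multiples of $2^j$ in $\{0,\dots,n-1\}$. The map $Q$ vanishes on constant tuples, and

$$\langle QX,X\rangle=\tfrac12\sum_t\sum_{j<\nu_t}\|x_t-x_{t\ominus j}\|^2\ge0.$$

*Part 1.* By (Flow), $(B^\top\Lambda_\pi(u))_t\in A_{\pi_t}(u)$. Pair (7) with $(x_t-u)_t$ and use strong monotonicity:

$$\alpha h\|\bar x-u\|^2+\beta\|BX\|^2\le\sqrt h\,\mathcal E\,\|BX\|.$$

Maximizing over $\|BX\|$ gives $\|\bar x-u\|\le\mathcal E$. The same inequality gives $\|BX\|\le4\alpha\sqrt h\,\mathcal E$. By (Tree), for any two positions,

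$$\|x_s-x_t\|\le4\sqrt2\,\alpha h\,\mathcal E\le\mathcal E,\qquad\|x_t-z^0\|\le b+2\mathcal E.\tag{8}$$

*Part 2.* Let $\Delta=X-X'$, with average $\bar\Delta$. Subtract the two systems (7) and pair with $\Delta$. This gives $\sum_t\|\Delta_t\|^2\le n\langle c-c',\bar\Delta\rangle$, so $\|\bar\Delta\|\le\|c-c'\|$.

*Part 3.* The operator $G=F_{\pi_s}-F_{\pi_t}$ vanishes at $z^0$ and has Lipschitz constant $L_{st}=L_{\pi_s}+L_{\pi_t}$. Subtract the systems for $\pi$ and $\pi'$, and use strong monotonicity of the operators in the order $\pi'$:

$$\alpha h\|\bar\Delta\|^2+\beta\|B\Delta\|^2\le\gamma\big(\langle G(x_t),\Delta_t\rangle-\langle G(x_s),\Delta_s\rangle\big).$$

Write $\Delta_t=\bar\Delta+(\Delta_t-\bar\Delta)$, and likewise for $s$. By (8) and (Tree), the right side is at most

$$\gamma L_{st}\Big(4\sqrt2\,\alpha h\,\mathcal E\|\bar\Delta\|+2\sqrt{2h}\,(b+2\mathcal E)\|B\Delta\|\Big).$$

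Maximize over $\|B\Delta\|$ and divide by $\alpha h$:

$$\|\bar\Delta\|^2\le4\sqrt2\,\gamma L_{st}\mathcal E\|\bar\Delta\|+8\gamma^2L_{st}^2(b+2\mathcal E)^2.$$

Hence $\|\bar\Delta\|\le\gamma L_{st}(2\sqrt2\,b+8\sqrt2\,\mathcal E)$. ∎

**Lemma 5 (Block sums at a stable point).** *Let $\pi$ be uniformly random. Suppose $u(\pi)$ and $\Xi(\pi)\ge0$ satisfy*

$$\|u(\pi)-u(\pi')\|\le(L_{\pi_s}+L_{\pi_t})\,\Xi(\pi)$$

*whenever $\pi'$ is $\pi$ with positions $s,t$ exchanged. Put $b=\|u-z^0\|$. Then*

$$\mathbb E\|\Lambda_\pi(u)\|^2\le8hn\bar L^2\;\mathbb E\big[b^2+n\bar L^2\Xi^2\big].$$

*Proof.* Fix a matching $M$ of positions. For $e=(s,t)\in M$ put $L_e=L_{\pi_s}+L_{\pi_t}$. Define

$$U_M=\sum_{e\in M}L_e^2\le2n\bar L^2,\qquad Y_M=\sum_{(s,t)\in M}(F_{\pi_s}-F_{\pi_t})(u).$$

Condition on the unordered pairs $\{\pi_s,\pi_t\}$ and on all unmatched entries. The remaining randomness consists of independent uniform signs $\sigma_e$. We can write $Y_M=\sum_e\sigma_ef_e$, where $f_e=G_e(u)$ and $G_e$ is a fixed $L_e$-Lipschitz map vanishing at $z^0$.

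Let $\mathbb E_e$ average over $\sigma_e$, and let $\partial_e=I-\mathbb E_e$. Then

$$\|f_e\|\le L_eb,\qquad\|\partial_{e'}f_e\|\le\tfrac12L_eL_{e'}\Xi.$$

Put $\bar f_e=\mathbb E_ef_e$. Replacing every $f_e$ by $\bar f_e$ changes $Y_M$ by at most $\frac12U_M\Xi$. For $e\ne e'$,

$$\mathbb E\,\sigma_e\sigma_{e'}\langle\bar f_e,\bar f_{e'}\rangle=\mathbb E\,\sigma_e\sigma_{e'}\langle\partial_{e'}\bar f_e,\partial_e\bar f_{e'}\rangle\le\tfrac14L_e^2L_{e'}^2\,\mathbb E\,\Xi^2.$$

The equality holds because each omitted inner product is independent of one of the two signs. Therefore

$$\mathbb E\Big\|\sum_e\sigma_e\bar f_e\Big\|^2\le U_M\mathbb Eb^2+\tfrac14U_M^2\mathbb E\Xi^2.$$

Restore the $f_e$ and remove the conditioning:

$$\mathbb E\|Y_M\|^2\le\mathbb E[2U_Mb^2+U_M^2\Xi^2]\le2\,\mathbb E\big[U_M(b^2+n\bar L^2\Xi^2)\big].\tag{9}$$

For a block $S$,

$$\sum_{s\in S}(F_{\pi_s}-F)(u)=\frac1n\sum_{s\in S,\ t\notin S}(F_{\pi_s}-F_{\pi_t})(u).$$

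Grouping the pairs by $t-s\bmod n$ splits them into at most $n$ matchings. So the squared norm of this sum is at most $\frac1n\sum_M\|Y_M\|^2$. For every $\pi$,

$$\frac1n\sum_MU_M\le2\sum_{s\in S}L_{\pi_s}^2+2|S|\bar L^2.$$

Over all blocks, the right sides sum to at most $4hn\bar L^2$. Combining this with (9) proves the lemma. ∎

**Proof of Theorem 2.** Consider the ideal sequence $\hat c_0=z^0$, $\hat c_k=\Psi_k(\hat c_{k-1},\pi)$, where $\Psi_k$ uses the parameters of stage $k$. Let

$$J_k=(I+\mu_k^{-1}(F+\partial g))^{-1},\qquad u_k=J_k\hat c_{k-1},$$

and define $b_k,\mathcal E_k$ accordingly. Put

$$\Xi_k=\sum_{j\le k}\gamma^{(j)}(3b_j+12\mathcal E_j).$$

By parts 2 and 3 of Lemma 4 and induction, exchanging positions $s,t$ moves $\hat c_k$ by at most $(L_{\pi_s}+L_{\pi_t})\Xi_k$. The map $J_k$ is nonexpansive and does not depend on $\pi$. So Lemma 5 applies to $u_k$ with $\Xi_{k-1}$.

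*Step 1: errors of the stages.* We prove by induction that

$$\|b_k\|_2\le3D,\qquad\|\mathcal E_k\|_2\le9\theta_kD.\tag{10}$$

Note that $\sum_k\theta_k\le1/32$. Since $J_kz^*=z^*$, part 1 of Lemma 4 gives $\|u_k-z^*\|\le D+\sum_{j<k}\mathcal E_j$. This proves the first bound. Next,

$$\sqrt n\bar L\,\|\Xi_{k-1}\|_2\le\sum_{j<k}\theta_j(9+108\theta_j)D\le D.$$

Lemma 5 now gives $\mathbb E\,\mathcal E_k^2\le8\theta_k^2(9D^2+D^2)$, which proves the second bound.

*Step 2: residuals.* The vector $\xi_k=\mu_k(\hat c_{k-1}-u_k)$ belongs to $(F+\partial g)(u_k)$. Hence $u_k=J_{k+1}(u_k+\xi_k/\mu_{k+1})$, and so $\mu_{k+1}\|u_k-J_{k+1}u_k\|\le\|\xi_k\|$. Since $I-J_{k+1}$ is nonexpansive,

$$\|\xi_{k+1}\|\le\|\xi_k\|+\mu_{k+1}\mathcal E_k,\qquad\|\xi_1\|\le\mu_1D.$$

Using $\mu_k=\alpha h\bar L/(\theta_k\sqrt n)$ and (10),

$$\|\xi_N\|_2\le\big(64+18(N-1)\big)\frac{\alpha h\bar LD}{\sqrt n}\le\frac\varepsilon4.$$

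*Step 3: the computed sequence.* Apply Lemma 3 with $\delta=\varepsilon/(144N\bar LD)$. Together with part 2 of Lemma 4, it gives

$$\|c_k-\hat c_k\|\le(1+\delta)\|c_{k-1}-\hat c_{k-1}\|+\delta b_k.$$

Therefore $\|c_N-\hat c_N\|_2\le6N\delta D$.

*Step 4: the output.* Let $P(z)=\operatorname{prox}_{g/\bar L}(z-F(z)/\bar L)$. Proximal optimality gives $\operatorname{res}(Pz)\le2\bar L\|z-Pz\|$. Nonexpansiveness of the proximal operator gives $\|u_N-Pu_N\|\le\|\xi_N\|/\bar L$, and $I-P$ is $3$-Lipschitz. Hence

$$\|\operatorname{res}(\hat z)\|_2\le2\|\xi_N\|_2+6\bar L\big(9\theta_ND+6N\delta D\big)\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4.$$

The number of calls is $O(NKnm)$. Since $\alpha^{-1}=O\big(\mathcal L^2(1+\bar LD/(\sqrt n\varepsilon))\big)$, the stated complexity follows. ∎

## Appendix D. Lower Bounds

**Proof of Theorem 3.** We build many chains side by side, so that every schedule with few changes of order is slow on at least one of them. Take $z^0=0$ and

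$$a=\frac{\bar L}6\sqrt{\frac sn},\qquad k=\Big\lfloor\frac{\ell a}{16R\mu}\Big\rfloor,\qquad M=4Rk.$$

The hypotheses give $k\ge4$. Hence $R(k-1)\ge\ell a/(32\mu)=T/n$, and the method runs at most $R(k-1)$ epochs.

*Step 1: construction.* Let $I=\{1,\dots,2s\}$. A *word* is a sequence $\omega=(I_1,\dots,I_{2R})$ of $s$-element subsets of $I$. There are at most $16^{sR}$ words.

Each word has a chain of links $j=1,\dots,M$, divided into $2R$ segments of length $2k$. In segment $r$, the components in $I_r$ *own* the odd links, and those in $I\setminus I_r$ own the even links. The weight $\rho_j$ is $1/2$ for the first and last link of a segment, and $1$ otherwise.

Let $P$ be the number of pairs $(\omega,j)$ with $0\le j\le M$. Give each pair its own copy of $\mathbb R^{d'}$, so that $d=Pd'$. Let $e_{\omega,j}$ be an independent, uniformly random standard basis vector of that copy. For small $\delta>0$ define

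$$N_i(z)=\sum_{(\omega,j)\text{ owned by }i}\rho_j\big(\langle e_{\omega,j-1},z\rangle-\delta\|z\|\big)_+\,e_{\omega,j},$$

$$F_i(z)=\mu z-\tau\sum_\omega e_{\omega,0}+\mathbf 1_{i\in I}\,\frac{an}s\Big(\big(\tfrac12+\delta\sqrt P\big)z-N_i(z)\Big).$$

Among any two consecutive links, a component owns total weight at most $1$. For $\Delta=z-z'$, the inequality $|xy|\le(x^2+y^2)/2$ therefore gives

$$\langle N_i(z)-N_i(z'),\Delta\rangle\le(\tfrac12+\delta\sqrt P)\|\Delta\|^2.$$

So each $F_i$ is $\mu$-strongly monotone.

The map $N_i$ is $(1+\delta\sqrt P)$-Lipschitz. For $\delta\sqrt P\le1/4$ we can thus take $L_i=\mu+2an/s$ for $i\in I$, and $L_i=\mu$ otherwise. Their root mean square is at most $\mu+\sqrt2\bar L/3\le\bar L$. If $s=\lfloor n/2\rfloor$, then $n/s\le3$, and every $L_i\le\bar L$.

*Step 2: the solution.* The solution lies in the span of the $e_{\omega,j}$. For $\delta=0$ its coordinates in each chain satisfy

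$$z_0=\frac{\tau}{\mu+a},\qquad z_j=\frac{a}{\mu+a}\,\rho_j\,z_{j-1}.$$

Thus $\|z^*\|^2\le16^{sR}(M+1)z_0^2$, and $M+1\le2k\cdot3^R$. Each of the $2k$ coordinates in the last segment of a chain is at least $4^{-2R}e^{-M\mu/a}z_0$. That segment therefore carries a fraction of $\|z^*\|^2$ of at least

$$16^{-sR}\,16^{-2R}\,3^{-R}\,e^{-2M\mu/a}\ \ge\ e^{-9.5sR-\ell/2}\ >\ e^{-\ell}.$$

By strong monotonicity, the solution is continuous in $\delta$. It also scales linearly with $\tau>0$, so we can normalize $\|z^*\|=D$.

We can now fix $\delta>0$, independently of $d'$, with the following property: if $\langle e_{\omega,j},\hat z\rangle\le\delta\|\hat z\|$ throughout the last segment of some chain, then $\|\hat z-z^*\|^2>\varepsilon$. Indeed, either $\|\hat z\|>2D$, or all these coordinates of $\hat z$ are at most $2\delta D$.

*Step 3: information.* Number the visits consecutively across epochs, starting from $0$. Put $t_0(\omega)=0$. Let $t_j(\omega)$ be the first visit, not earlier than $t_{j-1}(\omega)$, to an owner of link $j$. We say that $e_{\omega,j}$ is *released* at time $t_j(\omega)$.

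Run the method against a truncated oracle, which at visit $t$ omits all links with $t_j(\omega)>t$. Its answers involve only released vectors. So, given the history, the unreleased vectors remain independent and uniform.

Any point $z$ has at most $\delta^{-2}$ coordinates larger than $\delta\|z\|$. Take $d'\ge4(T+1)/\delta^2$. With probability at least $3/4$, every query and the output satisfy $\langle e,z\rangle\le\delta\|z\|$ for all vectors $e$ unreleased at that time.

On this event the true and truncated oracles agree. To see this, suppose link $j$ contributes to the true answer at visit $t$. Then $e_{\omega,j-1}$ is released and the current component owns link $j$. Hence $t_j(\omega)\le t$, and the link is not omitted.

*Step 4: a slow chain.* Fix the realized sequence of visits, and extend it by repeating the last permutation. Choose a word segment by segment. Let $I_r$ consist of the first $s$ elements of $I$ in the permutation in force at time $t_{2k(r-1)}$.

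The intervals $(t_{2k(r-1)},t_{2kr}]$ for $r=1,\dots,2R-1$ are disjoint. At least $R$ of them contain no change of permutation. In such an interval, all of $I_r$ precedes all of $I\setminus I_r$ in every epoch. Each of the $k-1$ passages from an even link to the next odd link of that segment then crosses an epoch boundary.

So no vector in the last segment of this chain is released within $R(k-1)$ epochs. By Steps 2 and 3, the method fails with probability at least $3/4$. Averaging over the random basis vectors gives a fixed problem with the same property. ∎

**Proof of Corollary 3.** For part 1, we may assume $R\le\ell/20$. Theorem 3 forces $s<(192C)^2\le\lfloor n/2\rfloor$. Hence $\lfloor\ell/(20R)\rfloor<(192C)^2$, which gives the claim.

Part 2 is the case $R=1$, $s=\lfloor n/2\rfloor$.

For part 3, apply Theorem 3 with $R=1$, $\ell=20$ and $\mu=e^{10}\varepsilon/D$. On the failure event, $\operatorname{res}(\hat z)\ge\mu\|\hat z-z^*\|>\varepsilon$. ∎
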